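# The Gaussian Spatial Continuum Uplink with Noiseless Feedback: Exact Capacity for Balanced Path Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorce, Poor and Kelif computed the least power with which a spatial continuum of users can exchange independent messages with a base station over Gaussian channels without feedback. We ask how far this power can be lowered on the uplink when the channel output is fed back noiselessly to the users.

Let $\rho(x)$ be the rate density, $\eta$ its integral in nats per real channel use, and $\nu(x)$ the ratio of noise to channel gain. In the continuum limit, every feedback code needs total power at least
$$2\sinh^2\eta\Big/\int\rho(x)\,\nu(x)^{-1}dx .$$
We construct linear codes that attain this bound whenever the gains satisfy an explicit balance condition. The condition holds in particular if $\max\nu/\min\nu\le(\eta/2)\coth(\eta/2)$. Under an analogous condition, we obtain an exact achievability criterion for individual power constraints. Without any balance condition, the minimal power is determined to within a factor smaller than 4. The codes carry over to the downlink with feedback and independent noises, for which we prove achievability only.

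## 1 Introduction

In the spatial continuum multiple access channel (SCMAC), a density of users sends independent messages to one base station (BS). In the spatial continuum broadcast channel (SCBC), the direction is reversed. Both were introduced in [1] as limits of finite networks under repeated splitting of the cell. After an integration by parts, the minimal power found there for both channels reads
$$P_0=\int_0^\infty\left(e^{2\rho(\{\nu>s\})}-1\right)ds, \tag{1}$$
where $\rho(B)$ is the rate requested in the region $B$.

This value is optimal without feedback, so any improvement needs a further resource. A natural one is for the BS to tell the users what it has received. We study the ideal form of this resource, in which the feedback is noiseless and free.

For two users, the feedback capacity region was found in [2]. For any number of users, feedback at most doubles the sum capacity [3]. Beyond two users, the exact results that we know of concern the sum rate under equal received powers. In [4], a linear code with Fourier modulation was designed for that case. It was proved optimal among linear codes in [5], and among all codes in [6] by means of dependence balance [7, 8]. In [9], its gain was evaluated for a massive number of users. In the language of [1], these results settle a cell in which all users have the same path loss. They do not cover unequal path losses with a prescribed rate at each location.

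We prove the following.

- If the channel gains are *balanced* (Definition 2.3), the minimal power and the uniform capacity of the SCMAC with feedback depend on the gains only through their mean, and we compute them (Theorem 3.5). Every cell with $\min\nu>0$ is balanced above an explicit load.
- For arbitrary gains, feedback divides (1) by at most $2\eta/(1-e^{-2\eta})$, and our bounds on the minimal power differ by at most the factor $(1+\tanh^2(\eta/4))^2$ (Theorem 3.5).
- If the received power density $p$ is prescribed and $\sqrt{p/\rho}$ is balanced, then $\rho$ is achievable if and only if $\int\sqrt{2\rho p}\ge2\sinh\eta$ (Theorem 3.6).

The main work is the code construction. It starts from the classical linear feedback loop [10, 11, 12] and adds two ingredients. The first is a form of time sharing that averages amplitudes instead of powers. The second is a recursive placement of the zeros of the loop, derived from a conformal map onto a slit disk. The converse uses dependence balance as in [6], with a direct transport argument in place of the Gaussian-optimality proof given there.

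## 2 Model and notations

Logarithms are natural and rates are per real channel use. The cell $\Omega\subset\mathbb R^2$ is compact. The requested rate density $\rho\ge0$ is integrable, and we also write $\rho$ for the measure it defines. The load is $\eta=\rho(\Omega)>0$. The equivalent noise $\nu(x)$, which is the noise variance divided by the power gain, is continuous and almost everywhere positive. For a vector $y$ and an index set $E$, we write $y(E)=\sum_{k\in E}y_k$.

**Definition 2.1 (Sequence of networks).** Fix nested finite Borel partitions $\mathcal B^{(i)}$ of $\Omega$ whose largest diameter tends to $0$. The network $\mathfrak N^{(i)}$ has one node for each $B_k\in\mathcal B^{(i)}$ with $r_k=\rho(B_k)>0$. This node requests the rate $r_k$ and sits at an arbitrary point $x_k\in B_k$.

This covers both the best and the worst transmitters of [1]. Note that $\max_kr_k\to0$ as $i\to\infty$.

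**Definition 2.2 (Amplitude profile).** An amplitude profile is a nonnegative function $b\in L^2(\rho)$. It represents the received power density $p=2b^2\rho$, in units of the noise variance. The corresponding transmit power is $2\int\nu b^2d\rho$.

Put $C(y)=\cosh^2(y/2)$, so that $\sinh y=2C(y)\tanh(y/2)$. For $0\le u\le\eta$, let
$$\psi_\eta(u)=\sinh\eta-2C(\eta)\tanh\frac{\eta-u}2=\sinh u\left(1+\tanh\frac u2\tanh\frac{\eta-u}2\right). \tag{2}$$
Since $\psi_\eta'(u)=C(\eta)/C(\eta-u)$, this function is increasing and convex. Define two sets of profiles:
$$\mathcal F_{\rm out}=\Big\{b:\int_Bb\,d\rho\ge\sinh\rho(B)\text{ for all Borel }B\Big\},$$
$$\mathcal F_{\rm in}=\Big\{b:\int_Bb\,d\rho\ge\psi_\eta(\rho(B))\text{ for all Borel }B\Big\}.$$
The two constraints coincide for $B=\Omega$. The next definition describes when the other constraints can be ignored.

**Definition 2.3 (Balanced function).** A function $w\ge0$ with $0<\int w\,d\rho<\infty$ is balanced if
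$$\frac{\int_Bw\,d\rho}{\int_\Omega w\,d\rho}\le\frac{\tanh(\rho(B)/2)}{\tanh(\eta/2)}\qquad\text{for all Borel }B. \tag{3}$$

**Property 2.1.**

(a) A positive function $w$ is balanced if $\sup w/\inf w\le(\eta/2)\coth(\eta/2)$.

(b) If $w$ is balanced, then $b=w\sinh\eta/\int w\,d\rho$ belongs to $\mathcal F_{\rm in}$.

*Proof.* (a) Let $y=\eta/2$ and $s=\rho(B)/\eta\in(0,1)$. Inequality (3) is equivalent to
$$\frac{\int_Bw\,d\rho}{\int_{B^c}w\,d\rho}\le\frac{\sinh(sy)\cosh y}{\sinh((1-s)y)}.$$
The left side is at most $\frac s{1-s}\frac{\sup w}{\inf w}$. The right side is at least $\frac s{1-s}\,y\coth y$, because $\sinh(sy)\ge sy$ and $\sinh((1-s)y)\le(1-s)\sinh y$.

(b) By (3), $\int_Bb\,d\rho\le2C(\eta)\tanh(\rho(B)/2)$ for all $B$. Hence $b\le C(\eta)$ $\rho$-almost everywhere, so $b\in L^2(\rho)$. Applying the same inequality to $B^c$ and subtracting it from $\int b\,d\rho=\sinh\eta$ gives the claim. ∎

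## 3 Gaussian-SCMAC with feedback: definition and properties

In a finite network, the normalized channel is
$$Y_t=\sum_kX_{k,t}+Z_t,$$
with i.i.d. standard Gaussian noise. The messages $M_k$ are independent and uniform on finite sets $\mathcal M_k$. The input $X_{k,t}$ is any function of $(M_k,Y^{t-1},W)$. Here $W$ is randomness known to all terminals and independent of the messages and the noise.

**Definition 3.1 (Relative achievability).** Rates $(r_k)$ are achievable with received powers $(p_k)$ if there are codes of lengths $n\to\infty$ whose joint error probability tends to $0$ and such that, for every $k$,
$$\frac1n\log|\mathcal M_k|\to r_k,\qquad\limsup\frac1n\sum_t\mathbb EX_{k,t}^2\le p_k.$$

**Definition 3.2 (Asymptotic achievability).** The density $\rho$ is asymptotically achievable with profile $b$ if the rates of $\mathfrak N^{(i)}$ are achievable with powers $p_k^{(i)}$ such that
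$$\sum_k\Big(p_k^{(i)}-2\int_{B_k}b^2d\rho\Big)^+\longrightarrow0\qquad(i\to\infty).$$

As in [1], the blocklength tends to infinity before the partition is refined.

### 3.1 Relative transmission technique

**Definition 3.3 (Pattern).** A pattern is a finite set $\mathcal Z\subset\{z\in\mathbb C:0<|z|<1\}$, divided into $J$ possibly empty classes. With $d(z,w)=|z-w|/|1-\bar wz|$, the rate and amplitude of a point are
$$r_z=-\log|z|,\qquad a_z=\frac{\sinh r_z}{\prod_{w\in\mathcal Z\setminus\{z\}}d(z,w)}.$$
Their sums over class $j$ are $R_j(\mathcal Z)$ and $A_j(\mathcal Z)$. The set $\mathcal K\subset\mathbb R^{2J}$ is the closure of the set of pairs $(R(\mathcal Z),A)$ with $A\ge A(\mathcal Z)$ coordinatewise.

The Blaschke product of a pattern is
$$\Theta(q)=\prod_{z\in\mathcal Z}\frac{|z|}z\,\frac{z-q}{1-\bar zq}.$$
It has modulus one on the unit circle, and
$$2a_z=1/|z\Theta'(z)|. \tag{4}$$

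**Theorem 3.1 (Averaging of amplitudes).** Let $(R,A)\in\mathcal K$, $0<R_j'<R_j$ and $b_j>A_j/R_j$. There is $r_0>0$ with the following property. Take any finite family of nodes, divided into $J$ classes, with rates $r_k\le r_0$ and total rate at most $R_j'$ in class $j$. These rates are achievable with received power $2b_j^2r_k$ for each node $k$ of class $j$.

*Proof.* The hypotheses are strict inequalities, and rates and amplitudes depend continuously on the points. We may therefore assume that $(R,A)$ comes from a pattern in which $r_z=\tau^{\mu_z}$, with $\tau>1$ rational and the $\mu_z$ distinct integers.

We combine two real channel uses into one complex *slot* and divide by $\sqrt2$. The noise then has unit variance, and $\mathbb E|X|^2$ is the power per real use.

*Step 1: one loop.* Let $S=\Theta/\Theta(0)$. The function $1/S$ has simple poles on $\mathcal Z$, is finite at infinity, and equals $1$ at $0$. Hence
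$$\frac1{S(q)}=1+\sum_z\frac{g_zq}{z-q},\qquad g_z=-\frac1{zS'(z)}.$$
Consider the recursion
$$Y(t)=\sum_ze_z(t)+Z(t),\qquad e_z(t+1)=z^{-1}\big(e_z(t)-g_zY(t)\big). \tag{5}$$
In terms of generating series in $q$, its solution is
$$e_z=\frac{ze_z(0)}{z-q}-\frac{g_zqS(q)}{z-q}\Big(Z+\sum_w\frac{we_w(0)}{w-q}\Big).$$
All the apparent poles in the closed unit disk cancel, because $S$ vanishes on $\mathcal Z$ and $1+zg_zS'(z)=0$. For fixed initial values, the mean of $e_z(t)$ therefore decays exponentially. By Parseval's identity and (4),
$$\operatorname{Var}e_z(t)\le\frac{|g_z|^2}{\Theta(0)^2(1-|z|^2)}=\frac{4a_z^2}{1-|z|^2}. \tag{6}$$
Also, by (5), $z^te_z(t)-e_z(0)$ is a linear function of past outputs.

*Step 2: copies running at different speeds.* Fix a large integer $L$. Then fix a large $N$ such that $N_l=N\tau^l$ is an integer for $1\le l\le L$. For each $l$, run $N_l$ copies of (5), said to be of level $l$. The slots $t\equiv l\pmod L$ are given to these copies in cyclic order. A copy is frozen outside its own slots.

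A *stream* $\sigma$ is a pair consisting of a copy and a point $z$. At level $l$, it is active once every $LN_l$ slots, so its expansion rate per slot is $r_z/(LN_l)$.

Take a class $j$ and an integer $\gamma$ such that $1\le\gamma+\mu_z\le L$ for all $z\in\mathcal Z$. The *group* $(j,\gamma)$ consists of all streams whose point $z$ is in class $j$ and whose copy has level $\gamma+\mu_z$. These streams lie in different copies, since the $\mu_z$ are distinct. They share one expansion rate $\lambda$, and their number $m$ satisfies
$$\lambda=\frac{\tau^{-\gamma}}{LN},\qquad m\lambda=\frac{R_j}L. \tag{7}$$
Each class has $L-D$ groups, where $D=\max\mu_z-\min\mu_z$.

Streams that belong to no group start from $0$. Their states are functions of past outputs, so they need not be transmitted: every terminal adds them to the channel output itself.

*Step 3: mixing a group.* Fix a group. At the start of slot $t$, let $e_\sigma(t)$ be the state of stream $\sigma$, let $n_\sigma(t)$ be its number of past activations, and let $t_\sigma(t)\ge t$ be its next active slot. Put
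$$\kappa_\sigma(t)=a_z^{-1/2}e^{-\lambda t_\sigma(0)}z^{n_\sigma(t)},\qquad\text{so that}\qquad|\kappa_\sigma(t)|^2=\frac{e^{-2\lambda t_\sigma(t)}}{a_z}.$$

Introduce $m$ virtual transmitters $v$, with message points $\xi_v$ in the unit disk. Let $U$ be the unitary $m\times m$ Fourier matrix, so $|U_{\sigma v}|^2=1/m$. Initialize the streams by $\kappa_\sigma(0)e_\sigma(0)=\sum_vU_{\sigma v}\xi_v$, and define
$$\varepsilon_v(t)=\sum_\sigma\overline{U_{\sigma v}}\,\kappa_\sigma(t)e_\sigma(t).$$
By the last observation of Step 1, $\varepsilon_v(t)=\xi_v-\hat\xi_v(t)$, where $\hat\xi_v(t)$ is a linear function of past outputs. Thus transmitter $v$ knows $\varepsilon_v(t)$.

When a stream $\sigma$ of the group is active, transmitter $v$ sends
$$U_{\sigma v}\,\varepsilon_v(t)/\kappa_\sigma(t).$$
Otherwise it is silent. By unitarity, the $m$ signals add up to $e_\sigma(t)$. Every copy therefore follows (5).

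Now fix all the messages. Different copies are driven by independent noise samples. For a given $z$, the next active slots of the $N_l$ corresponding streams are at least $t,t+L,\dots,t+(N_l-1)L$, in some order. Moreover $e^{-2\lambda LN_l}=|z|^2$. Hence (6) gives
$$\operatorname{Var}\varepsilon_v(t)\le\frac{e^{-2\lambda t}}m\sum_{z\text{ in class }j}\frac{4a_z}{1-|z|^2}\cdot\frac{1-|z|^2}{1-e^{-2\lambda L}}=\frac{4A_je^{-2\lambda t}}{m(1-e^{-2\lambda L})}. \tag{8}$$
The mean of $e^{\lambda t}\varepsilon_v(t)$ decays exponentially, uniformly in the messages.

Within the group, each point $z$ of class $j$ is active in one slot out of $L$. In that slot, the transmitted signal is $\varepsilon_v(t)$ times a coefficient of squared modulus $a_ze^{2\lambda t}/m$. By (7) and (8), the long-run power of $v$ is at most
$$\frac{4A_j^2}{Lm^2(1-e^{-2\lambda L})}=2\lambda\Big(\frac{A_j}{R_j}\Big)^2\frac{2\lambda L}{1-e^{-2\lambda L}}. \tag{9}$$
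For large $N$, this is less than $2\lambda b_j^2$ in every group.

Let $\lambda'<\lambda$, and take $\xi_v$ from a square grid with $\lceil e^{2\lambda'n}\rceil$ points and spacing of order $e^{-\lambda'n}$. After $n$ slots, $\mathbb E|\varepsilon_v(n)|^2=O(e^{-2\lambda n})$. By Chebyshev's inequality, rounding $\hat\xi_v(n)$ recovers $\xi_v$ with probability tending to one. The rate is $\lambda'$ per real use.

*Step 4: the actual nodes.* The virtual transmitters of class $j$ have total rate $(1-D/L)R_j$, which exceeds $R_j'$ for large $L$. They are finitely many. For small $r_0$, we can therefore assign each node greedily to one virtual transmitter of its class, keeping the total rate assigned to each below its $\lambda$.

Run the code in finitely many rounds. Node $k$ operates its virtual transmitter in a fraction of the rounds slightly larger than $r_k/\lambda$. A virtual transmitter that is idle in a round takes $\xi_v=0$, and all terminals add its signal to the output. By (9), node $k$ obtains rate $r_k$ with power at most $2b_j^2r_k$. ∎

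### 3.2 Construction of the patterns

Write $\langle f\rangle$ for the mean of $f$ over the unit circle. Given $r>0$, put $z_0=e^{-r}$ and let
$$\mathsf P(\theta)=\frac{1-z_0^2}{|e^{\mathrm i\theta}-z_0|^2}$$
be the Poisson kernel at $z_0$.

**Property 3.1 (Frequency division).** Let $\theta\mapsto(R(\theta),A(\theta))\in\mathcal K$ be continuous or a step function.

(a) The point $(\langle R\rangle,\langle A\rangle)$ belongs to $\mathcal K$. In particular, $\mathcal K$ is convex.

(b) This point remains in $\mathcal K$ after adding to class 1 the rate $r$ and the amplitude $\sinh r\cdot\exp\big\langle\mathsf P\sum_jR_j\big\rangle$.

*Proof.* By approximation, it suffices to treat a function that equals the data of a pattern $\mathcal Z_I$ on each of finitely many disjoint closed arcs $I$, and vanishes elsewhere. For large $m$, form the pattern
$$\bigcup_I\{w:w^m\in\mathcal Z_I,\ \arg w\in I\},$$
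in which $w$ inherits the class of $w^m$.

Each $z\in\mathcal Z_I$ contributes $m|I|/2\pi+O(1)$ points, each of rate $r_z/m$. If all the $m$th roots of $\mathcal Z_I$ were kept, and no other points, the Blaschke product would be $\Theta_I(q^m)$. By (4), each root of $z$ would then have amplitude $a_z/m$. Deleting points only decreases amplitudes.

For points over different arcs,
$$1-d(w,w')^2=\frac{(1-|w|^2)(1-|w'|^2)}{|1-\bar w'w|^2}=O(m^{-2}).$$
There are $O(m)$ points, so the other arcs multiply an amplitude by $1+O(1/m)$. Letting $m\to\infty$ proves (a).

For (b), add $z_0$ to class 1. The same identity gives
$$-\log d(z_0,w)=r_w\,\mathsf P(\arg w)+O(m^{-2}).$$
The old amplitudes thus change by factors $1+O(1/m)$. Summing over $w$ gives Riemann sums for $\langle\mathsf P\sum_jR_j\rangle$, which yields the amplitude of $z_0$. ∎

The next property tells us how to distribute the remaining rate around the circle when the point $z_0$ is added.

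**Property 3.2 (Slit map).** For each $r>0$, there is a continuous function $s(\theta)\in[0,1]$ with the following property. For $V\ge r$, put $c=C(V)/C(r)$ and define $\ell_V(\theta)\ge0$ by
$$C(\ell_V(\theta))=\max\{1,\,c\,s(\theta)\}. \tag{10}$$
Then
$$\langle\ell_V\rangle=V-r,\qquad\langle\mathsf P\ell_V\rangle=\log c,\qquad\langle\sinh\ell_V\rangle=\sinh V-c\sinh r. \tag{11}$$

*Proof.* The Koebe function $\chi(\zeta)=4\zeta/(1+\zeta)^2$ maps the disk conformally onto $\mathbb C\setminus[1,\infty)$. It satisfies $\chi(e^{-y})=1/C(y)$ and $\chi(e^{\mathrm i\phi})=1/\cos^2(\phi/2)$. Put
$$\beta(q)=\frac{z_0-q}{1-z_0q},\qquad s(\theta)=\frac1{\chi(\beta(e^{\mathrm i\theta}))},\qquad G=\chi^{-1}\Big(\frac{\chi\circ\beta}c\Big).$$

The function $G$ is the classical Pick map composed with $\beta$. It maps the disk conformally onto the disk with a possibly empty slit along the positive axis, and it is continuous up to the boundary. Its only zero is $z_0$, and
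$$G(0)=e^{-V},\qquad G'(z_0)=\frac{\beta'(z_0)}c=-\frac1{c(1-z_0^2)}.$$
On the circle, $|G|=1$ where $cs\le1$, and $G=e^{-\ell_V}$ elsewhere.

Thus $-\log|G/\beta|$ is harmonic, with boundary values $\ell_V$. Its values at $0$ and at $z_0$ give the first two identities.

On the whole circle, $1/G-\overline G=2\sinh\ell_V$. We have $\langle\overline G\rangle=e^{-V}$, and the residue theorem gives
$$\langle1/G\rangle=e^V+\frac1{z_0G'(z_0)}=e^V-2c\sinh r.$$
The third identity follows. ∎

**Theorem 3.2 (Attainable amplitudes).** Let $R_1,\dots,R_J\ge0$ have sum $\eta$. If $A(E)\ge\psi_\eta(R(E))$ for every $E\subset\{1,\dots,J\}$, then $(R,A)\in\mathcal K$.

*Proof.* Put $V_j=R_1+\dots+R_j$. We first show, by induction on $J$ and for all loads, that $(R,A)\in\mathcal K$ when
$$A_1+\dots+A_j=\frac{C(\eta)}{C(V_j)}\sinh V_j\qquad(1\le j\le J). \tag{12}$$
The empty pattern covers $J=0$. If $R_1=0$, we drop the first class. Otherwise, apply Property 3.2 with $r=R_1$.

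At each angle $\theta$, consider the cumulative rates
$$0=\ell_{V_1}(\theta)\le\ell_{V_2}(\theta)\le\dots\le\ell_\eta(\theta).$$
Their first class is empty. By induction, they give a point of $\mathcal K$ with cumulative amplitudes
$$\frac{C(\ell_\eta)}{C(\ell_{V_j})}\sinh\ell_{V_j}=\frac{C(\eta)}{C(V_j)}\sinh\ell_{V_j}.$$
This equality follows from (10) when $\ell_{V_j}>0$. Otherwise both sides vanish.

Now apply Property 3.1(b) and use (11). The cumulative rates become $r+(V_j-r)=V_j$. The cumulative amplitudes become
$$\frac{C(\eta)}{C(r)}\sinh r+\frac{C(\eta)}{C(V_j)}\Big(\sinh V_j-\frac{C(V_j)}{C(r)}\sinh r\Big)=\frac{C(\eta)}{C(V_j)}\sinh V_j.$$
This completes the induction.

By (2), equation (12) says that $A(E)=f(E)$ for every final segment $E$ of the ordered classes, where $f(E)=\psi_\eta(R(E))$. The classes may be put in any order. Since $\psi_\eta$ is convex and increasing, $f$ is supermodular and nondecreasing, with $f(\emptyset)=0$.

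For such $f$, Edmonds' theorem [13] (see also [14]) describes the polyhedron $\{A:A(E)\ge f(E)\text{ for all }E\}$. It is the sum of $\mathbb R_+^J$ and the convex hull of the vectors that give equality along a maximal chain of subsets. These vectors are exactly those given by (12) for the various orders. The set $\mathcal K$ is convex and closed under increasing $A$, so the theorem follows. ∎

### 3.3 Asymptotic achievability and converse

**Theorem 3.3 (Achievability).** The density $\rho$ is asymptotically achievable with every profile $b\in\mathcal F_{\rm in}$.

*Proof.* Fix $i_0$ and $\delta>0$. Use the sets $B_j\in\mathcal B^{(i_0)}$ of positive rate as classes. Put $R_j=\rho(B_j)$ and $A_j=\int_{B_j}b\,d\rho$, and let $\bar b=A_j/R_j$ on $B_j$.

By continuity of (2), Theorem 3.2 applies to $((1+\epsilon)R,\,A+\delta R)$ for small $\epsilon>0$. Theorem 3.1 then shows that, for all large $i$, the rates of $\mathfrak N^{(i)}$ are achievable with powers $2\int_{B_k}(\bar b+\delta)^2d\rho$.

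By martingale convergence, $(\bar b+\delta)^2\to b^2$ in $L^1(\rho)$ as $i_0\to\infty$ and $\delta\to0$. A diagonal choice concludes the proof. ∎

The converse rests on an inequality for a single channel use.

**Property 3.3.** Let $X_1,\dots,X_K$ take finitely many values and have any joint law. Let $S=\sum_kX_k$ and $Y=S+Z$, where $Z$ is standard Gaussian and independent of the $X_k$. Then
$$\sum_k\sqrt{\mathbb EX_k^2\,\big(1-e^{-2I(X_k;Y)}\big)}\ge2\sinh I(S;Y).$$

*Proof.* Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Let $F$ and $f$ be those of $Y$. Put $T=\Phi^{-1}\circ F$. Then $G=T(Y)$ is standard Gaussian, $T(y)-y$ is bounded, and $f=\varphi(T)\,T'$.

The function $\varphi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives
$$f(y)=\mathbb E\,(\varphi\circ\Phi^{-1})(\Phi(y-S))\le\varphi(T(y)).$$
Thus $0<T'\le1$, a classical fact about Gaussian smoothing (cf. [15]). The variable $\Delta=-\log T'(Y)$ is nonnegative. In terms of differential entropies,
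$$\mathbb E\Delta=h(Y)-h(G)=I(S;Y).$$

Gaussian integration by parts in $G$ gives $\mathbb E[YG]=\mathbb E(T^{-1})'(G)=\mathbb Ee^\Delta$. Integration by parts in $Z$ gives $\mathbb E[ZG]=\mathbb ET'(Y)=\mathbb Ee^{-\Delta}$. Since $\sinh$ is convex on $[0,\infty)$,
$$\sum_k\mathbb E[X_kG]=2\,\mathbb E\sinh\Delta\ge2\sinh I(S;Y). \tag{13}$$

Finally, $h(G|X_k)\le\frac12\log\big(2\pi e\,\mathbb E(G-aX_k)^2\big)$ for every real $a$, and $I(X_k;G)=I(X_k;Y)$. Minimizing over $a$ yields
$$(\mathbb E[X_kG])^2\le\mathbb EX_k^2\,\big(1-e^{-2I(X_k;Y)}\big).$$
Substituting this in (13) proves the claim. ∎

**Theorem 3.4 (Converse for arbitrary codes).** If rates $(r_k)$ are achievable with received powers $(p_k)$, then for every set $E$ of nodes,
$$\sum_{k\in E}\sqrt{p_k(1-e^{-2r_k})}\ge2\sinh r(E). \tag{14}$$
For the network $\mathfrak N^{(i)}$, the step function $b_i$ equal to $\sqrt{p_k/(2r_k)}$ on $B_k$ then belongs to $\mathcal F_{\rm out}$. If $\rho$ is asymptotically achievable with profile $b$, then $b\in\mathcal F_{\rm out}$.

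*Proof.* Put $\Gamma_t=(W,M_{E^c},Y^{t-1})$. Given $\Gamma_t$, the inputs outside $E$ are constants, and those in $E$ take finitely many values. Apply Property 3.3 conditionally, and average over $\Gamma_t$ and $t$. The function $(p,I)\mapsto\sqrt{p(1-e^{-2I})}$ is concave and $\sinh$ is convex on $[0,\infty)$, so
$$\sum_{k\in E}\sqrt{\bar p_k(1-e^{-2\bar I_k})}\ge2\sinh\bar I.$$
Here $\bar p_k$ is the average power of node $k$, and
$$n\bar I_k=\sum_tI(X_{k,t};Y_t|\Gamma_t)\le I(M_k;Y^n|W,M_{E^c})\le\log|\mathcal M_k|,$$
$$n\bar I=I(M_E;Y^n|W,M_{E^c})\ge n\,r(E)-o(n).$$
The first line is the dependence-balance step, and the second is Fano's inequality. Letting $n\to\infty$ gives (14).

Since $1-e^{-2r}\le2r$, inequality (14) implies $\int_Bb_i\,d\rho\ge\sinh\rho(B)$ whenever $B$ is a union of sets $B_k$. For general $B$, the difference between the two sides is a concave function of the fractions $\rho(B\cap B_k)/r_k\in[0,1]$. It is nonnegative at the vertices of this cube, hence everywhere on it. Thus $b_i\in\mathcal F_{\rm out}$.

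Under Definition 3.2, martingale convergence gives $(b_i^2-b^2)^+\to0$ in $L^1(\rho)$. Hence $(b_i-b)^+\to0$ in $L^2(\rho)$, and $b\in\mathcal F_{\rm out}$. ∎

### 3.4 Uniform capacity

Let power be transferable between users, as in [1].

**Definition 3.4 (Minimal power).** The minimal power $P_i$ of $\mathfrak N^{(i)}$ is the infimum of $\sum_k\nu(x_k)p_k$ over the received powers with which its rates are achievable.

Let $\Pi_{\rm in}$ and $\Pi_{\rm out}$ be the infima of $2\int\nu b^2d\rho$ over $\mathcal F_{\rm in}$ and $\mathcal F_{\rm out}$. Put $H=\int\nu^{-1}d\rho\in(0,\infty]$.

**Theorem 3.5 (Gaussian-SCMAC minimal power with feedback).**

(a) For every cell,
$$\Pi_{\rm out}\le\liminf P_i\le\limsup P_i\le\Pi_{\rm in}\le\big(1+\tanh^2(\eta/4)\big)^2\,\Pi_{\rm out}.$$

(b) For every cell,
$$\Pi_{\rm out}\ge\frac{2\sinh^2\eta}H\qquad\text{and}\qquad\Pi_{\rm out}\ge\frac{1-e^{-2\eta}}{2\eta}\,P_0.$$

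(c) If $1/\nu$ is balanced, and in particular if $\max\nu/\min\nu\le(\eta/2)\coth(\eta/2)$, then
$$\lim_{i\to\infty}P_i=\Pi_{\rm in}=\frac{2\sinh^2\eta}{\int_\Omega\rho(x)\,\nu(x)^{-1}dx}. \tag{15}$$

*Proof.* (a) Let $\omega_i\to0$ be the largest oscillation of $\nu$ on a set of $\mathcal B^{(i)}$. Take achievable powers, and let $b_i$ be as in Theorem 3.4. The profile $\min(b_i,\cosh\eta)$ still lies in $\mathcal F_{\rm out}$, because the slope of $\sinh$ on $[0,\eta]$ is at most $\cosh\eta$. Therefore
$$\sum_k\nu(x_k)p_k\ge\Pi_{\rm out}-2\omega_i\,\eta\cosh^2\eta.$$
The bound $\limsup P_i\le\Pi_{\rm in}$ follows from Theorem 3.3 and the uniform continuity of $\nu$.

The product of hyperbolic tangents in (2) is largest at $u=\eta/2$. Multiplication by $1+\tanh^2(\eta/4)$ thus maps $\mathcal F_{\rm out}$ into $\mathcal F_{\rm in}$, which gives the last inequality.

(b) Let $b\in\mathcal F_{\rm out}$. By the Cauchy–Schwarz inequality, $\sinh^2\eta\le H\int\nu b^2d\rho$ when $H$ is finite. The first bound is trivial otherwise.

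For $u=\rho(B)>0$, the same inequality gives
$$2\int_Bb^2d\rho\ge\frac{2\sinh^2u}u=(e^{2u}-1)\frac{1-e^{-2u}}{2u}\ge(e^{2u}-1)\frac{1-e^{-2\eta}}{2\eta}.$$
Take $B=\{\nu>s\}$, integrate over $s$, and compare with (1).

(c) By Property 2.1, the profile $b=\sinh\eta/(H\nu)$ belongs to $\mathcal F_{\rm in}$. Its transmit power is $2\sinh^2\eta/H$, which matches (b). ∎

Suppose that every user requests the same rate $\mathcal I_0$ and that there are $U_T$ users on average, so that $\eta=\mathcal I_0U_T$. For a power budget $P_M$, the uniform capacity $\mathcal C_0$ is the supremum of the $\mathcal I_0$ with $\limsup P_i\le P_M$. Let $\bar\gamma$ be the mean of $P_M/\nu$ over the users, assumed finite. The function $2\sinh^2\eta/\eta$ is strictly increasing, so Theorem 3.5 gives
$$\mathcal C_0\le\frac{\eta^*}{U_T},\qquad\text{where}\qquad\frac{2\sinh^2\eta^*}{\eta^*}=\bar\gamma.$$
Equality holds if $1/\nu$ is balanced at the load $\eta^*$.

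- Note 1: For constant $\nu$, both bounds in (b) are attained, and (15) is the many-user limit of the symmetric result [6, 9].
- Note 2: Formula (1) gives $P_0\ge(e^{2\eta}-1)\min\nu$. In a balanced cell, feedback therefore divides the power by at least $2\eta\min\nu/\max\nu$. Together with (b), this shows that in any fixed cell with $\min\nu>0$, the best possible saving is of exact order $\eta$ at high load.

### 3.5 Access capacity region

We now prescribe the received power at every location, so that power is no longer transferable.

**Theorem 3.6 (Exact region for balanced profiles).** Let $b$ be a balanced amplitude profile, and let $p=2b^2\rho$. Then $\rho$ is asymptotically achievable with profile $b$ if and only if
$$\int_\Omega\sqrt{2\rho(x)p(x)}\,dx\ge2\sinh\eta. \tag{16}$$

*Proof.* Condition (16) reads $\int b\,d\rho\ge\sinh\eta$. It is necessary by Theorem 3.4. If it holds, then $b$ dominates a member of $\mathcal F_{\rm in}$ by Property 2.1(b). Hence $b\in\mathcal F_{\rm in}$, and Theorem 3.3 applies. ∎

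In this range, the shapes of the traffic and power distributions matter only through their Bhattacharyya coefficient.

The next property shows that no other choice of patterns meets (16) with equality outside the balanced range.

**Property 3.4 (Sharpness for patterns).** Let $(R,A)\in\mathcal K$ with $\sum_jR_j=\eta$ and $\sum_jA_j=\sinh\eta$. Then, for every set $E$ of classes,
$$\frac{A(E)}{\sinh\eta}\le\frac{\tanh(R(E)/2)}{\tanh(\eta/2)}.$$

*Proof.* Take a pattern of total rate $\eta'$, and put $\alpha_z=-1/(2z\Theta'(z))$, so that $|\alpha_z|=a_z$. For $\phi$ analytic near the closed disk, the residue theorem gives
$$2\sum_z\phi(z)\alpha_z=2\phi(0)\cosh\eta'-\langle\phi\,(\Theta+\overline\Theta)\rangle. \tag{17}$$
With $\phi=1$, this is $\sum_z\alpha_z=\sinh\eta'$. In particular, $\sum_za_z\ge\sinh\eta'$.

Along a sequence of patterns witnessing $(R,A)\in\mathcal K$, the class amplitudes therefore converge to $A$, and $\sum_z(a_z-\operatorname{Re}\alpha_z)\to0$. Since $|a_z-\alpha_z|^2=2a_z(a_z-\operatorname{Re}\alpha_z)$, the Cauchy–Schwarz inequality gives $\sum_z|a_z-\alpha_z|\to0$.

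Fix $0<t<1$, and let $\Theta_E$ be the Blaschke product of the classes in $E$. Take $\phi=(1-t\Theta_E)/(1+t\Theta_E)$. This function has positive real part, is bounded by $2/(1-t)$, and equals $1$ at the points of those classes. The real part of (17) is at most
$$2\phi(0)(\cosh\eta'+1)=4C(\eta')\phi(0).$$
Passing to the limit along the sequence and then letting $t\to1$ gives $A(E)\le2C(\eta)\tanh(R(E)/2)$, which is the claim. ∎

This property concerns patterns only. It does not rule out other codes attaining (15) in an unbalanced cell.

## 4 Gaussian-SCBC with feedback: definition and properties

On the downlink, node $k$ receives $X_t+\sqrt{\nu(x_k)}\,Z_{k,t}$. The noises are standard Gaussian and independent across nodes and time. The BS learns all past outputs without noise. Let $P_i^{\rm BC}$ be the infimum of the transmit powers with which the rates of $\mathfrak N^{(i)}$ are achievable.

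**Theorem 4.1 (Downlink achievability).** We have $\limsup P_i^{\rm BC}\le\Pi_{\rm in}$. If $1/\nu$ is balanced, this bound equals (15).

*Proof.* We transpose the uplink code, following the duality principle of [16]. Consider one round of $n$ slots in Theorem 3.1. Index the nodes that operate a virtual transmitter by $v$. Let $\lambda_v$ be their expansion rates, $p_v$ their power bounds (9), and $\nu_v$ their equivalent noises.

In vector form, the code is
$$x_v=c_v\xi_v+F_vy,\qquad y=\sum_vx_v+z,\qquad\hat\xi_v=d_v^{\mathsf T}y,$$
with $F_v$ strictly lower triangular. Put $Q=(I-\sum_vF_v)^{-1}$ and $u_{vw}=F_vQc_w+\delta_{vw}c_w$. The vector $u_{vw}$ is the response of $x_v$ to $\xi_w$. The variance and mean estimates of Step 3 give
$$\|F_vQ\|_F^2\le np_v+O(1),\qquad\|u_{vw}\|=O(1),$$
$$\|Q^{\mathsf T}d_v\|=O(e^{-\lambda_vn}),\qquad d_v^{\mathsf T}Qc_w=\delta_{vw}+O(e^{-\lambda_vn}).$$

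On the downlink, write $y_v=x+z_v$ and use the coordinates in reverse order. The rule
$$x=\sum_ve^{\lambda_vn}d_v\xi_v+\sum_vF_v^{\mathsf T}y_v$$
is then causal. It gives $x=Q^{\mathsf T}\sum_v(e^{\lambda_vn}d_v\xi_v+F_v^{\mathsf T}z_v)$. By independence of the noises,
$$\mathbb E\|x\|^2\le n\sum_v\nu_vp_v+O(1).$$
Node $w$ computes
$$c_w^{\mathsf T}y_w=e^{\lambda_wn}\xi_w+O(1)+\sum_vu_{vw}^{\mathsf T}z_v.$$
This yields $\xi_w$ with mean square error $O(e^{-2\lambda_wn})$. Each round thus delivers the same rates as on the uplink, within the same bound on total transmit power. The approximation used in Theorems 3.3 and 3.5 now applies unchanged. ∎

## 5 Application example

Let the users be uniform on a disk of radius $\varrho$, with equal rates and path-loss exponent $\alpha>0$. Place the BS antenna at height $d>0$ above the center. With $s=|x|^2/\varrho^2$ and $q=\varrho^2/d^2$, the equivalent noise is
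$$\nu=\nu_0(1+qs)^{\alpha/2}.$$

### 5.1 Uplink mode

The gain decreases with $s$, so it suffices to check (3) on centered disks. Write $\Lambda(s)$ and $T(s)$ for its left and right sides. The ratio $T'/\Lambda'$ is proportional to $(1+qs)^{\alpha/2}/C(s\eta)$, which is log-concave. Hence $\{T'\ge\Lambda'\}$ is an interval.

The difference $T-\Lambda$ vanishes at $0$ and at $1$. It is therefore nonnegative exactly when $T'(0)\ge\Lambda'(0)$. The cell is thus balanced if and only if
$$\frac\eta2\coth\frac\eta2\ \ge\ \frac{\text{largest gain}}{\text{mean gain}}.$$
For $\alpha=4$, the right side is $1+q$. Above this threshold,
$$\lim P_i=2\nu_0(1+q)\,\frac{\sinh^2\eta}\eta.$$
For $q=1$, the threshold is $\eta\approx3.83$. At $\eta=4$, the minimal power with feedback is about $745\,\nu_0$, whereas (1) gives about $3815\,\nu_0$. The saving is about 7.1 dB, and no feedback code saves more.

The example in [1] has $d=0$. Its gain is unbounded, so it is never balanced, and we do not obtain its exact minimal power. Theorem 3.5(a) determines that power to within 0.51 dB at $\eta=1$ and 1.7 dB at $\eta=2$.

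Feedback still helps there at every load. With $u(x)=\rho(\{\nu>\nu(x)\})$, formula (1) is the cost of the profile $e^u$. The variable $u$ is uniform on $[0,\eta]$ under $\rho/\eta$, and $\psi_\eta$ is convex, so $\psi_\eta'(u)\in\mathcal F_{\rm in}$. For $u>0$, we have $\psi_\eta'(u)=C(\eta)/C(\eta-u)<e^u$.

### 5.2 Downlink mode

By Theorem 4.1, the savings achieved above are also available on the downlink when the noises are independent and all outputs are fed back. We do not claim that they are optimal there.

## 6 Conclusion

Noiseless feedback divides the minimal uplink power of [1] by at most $2\eta/(1-e^{-2\eta})$. For balanced gains, the new minimum is exactly (15): unequal path losses cost the same as a common gain equal to their mean. For balanced amplitude profiles, the single inequality (16) decides achievability under individual power constraints.

Two questions remain open here. One is the exact uplink power of an unbalanced cell, which we determine only to within a factor smaller than 4. The other is a converse for the downlink.
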